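# The Optimal Rate of Projection-Free Non-Convex Optimization over Strongly Convex Constraint Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a strongly convex constraint set can speed up projection-free optimization of a smooth non-convex function. Standard Frank-Wolfe (FW) reaches an FW gap of $\epsilon$ with $O(\epsilon^{-2})$ linear minimizations. We give a deterministic variant that needs only $O(\epsilon^{-3/2})$ on every strongly convex set, with no line search, no lower bound on the gradient, and no dependence on the dimension. We prove that this rate is optimal, even among randomized algorithms that may use exact projections. The upper and lower bounds match in their dependence on smoothness, curvature, diameter and initial suboptimality. The new method also uses the optimal number of gradient evaluations.

## 1 Introduction

In many constrained learning problems, the expensive part of an iteration is the part that touches the constraint set. Over a Schatten-$p$ ball with $1<p<2$, for example, both projection and linear minimization call for a singular value decomposition, while a gradient may only require a pass over a sparse matrix. It is therefore natural to ask how rarely an algorithm can afford to consult the set.

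**Frank-Wolfe (FW) optimization** — FW methods (Frank and Wolfe 1956) access the set through a linear minimization oracle (LMO). For convex losses, they are known to converge faster when the set is strongly convex. For non-convex losses, the general guarantee is an FW gap of $O(T^{-1/2})$ after $T$ calls (Lacoste-Julien 2016).

Rector-Brooks, Wang, and Mozafari (2019) asked whether curvature also helps in the non-convex case, and proposed the rate $O(1/T)$. Their argument establishes this rate when the gradient is bounded away from zero. Without that assumption (see Section 2), we know of no dimension-free improvement on $T^{-1/2}$. We show that the optimal rate is $T^{-2/3}$.

| | Assumption on the gradient | Constraint set | LMO calls | Gradient calls |
|---|---|---|---|---|
| **Earlier upper bounds** | | | | |
| Lacoste-Julien (2016) | None | Convex | $O\big(\frac{L\Delta D^2}{\epsilon^2}\big)$ | Same |
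| Rector-Brooks et al. (2019) | Norm at least $g$ | Strongly convex | $O\big(\frac{L\Delta}{\alpha g\epsilon}\big)$ | Same |
| **This paper** | | | | |
| Upper bound | None | Strongly convex | $O\big(\frac{\sqrt L\Delta}{\alpha\epsilon^{3/2}}\big)$ | $O\big(\frac{L\Delta D^2}{\epsilon^2}\big)$ |
| Lower bound | Norm at least $g\ge0$ | Strongly convex | Order of the smallest entry above | $\Omega\big(\frac{L\Delta D^2}{\epsilon^2}\big)$ if $g=0$ |

*Table 1: Calls needed to reach FW gap $\epsilon$, omitting lower-order terms. Here $L$ is the smoothness of the loss, $\Delta$ its initial suboptimality, $\alpha$ the strong convexity of the set, and $D$ its diameter.*

Our contributions, shown in Table 1, are the following.

1. We introduce Variance-Ball Frank-Wolfe, which needs $O(\epsilon^{-3/2})$ LMO calls. It rests on one observation: the variance of the oracle's past answers certifies a ball inside the constraint set, and within that ball no oracle is needed.
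2. We prove a matching lower bound for all randomized algorithms. It remains true if exact projections are allowed, so nothing is lost by being projection-free.
3. We determine the complexity jointly in all the parameters. In particular, a lower bound on the gradient norm helps only when it exceeds $\sqrt{L\epsilon}$.
4. We show that curvature cannot reduce the number of gradient calls. Every method that uses one gradient per LMO call, including standard FW, is therefore limited to $T^{-1/2}$.

## 2 Related Work

**Convex optimization** — On strongly convex sets, FW converges linearly when the gradient is bounded below (Levitin and Polyak 1966). It converges as $O(T^{-2})$ when the loss is strongly convex (Garber and Hazan 2015), and this is tight for FW itself (Halbey et al. 2026). For general LMO methods and strongly convex losses, the optimal rate is $T^{-4}$ (Pokutta 2026; see also Grimmer and Liu 2026). These are the closest tight results to ours, and they all require a convex loss.

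**Non-convex optimization** — Rector-Brooks et al. (2019, Theorem 4) state an $O(\sqrt d/T)$ bound for FW in dimension $d$. They first add a random linear term of size $\theta\le\epsilon/(4D)$ to keep the gradient away from zero. The probability estimate in their Lemma 2 bounds the gradient below by a multiple of $\theta/\sqrt d$, but the factor $\theta$ is missing from the conclusion. With it restored, the argument gives a count of order $\sqrt d\,\epsilon^{-2}$.

Counting the two oracles separately follows Lan and Zhou (2016). Non-convex versions of their method (Qu, Li, and Xu 2018; Maskan et al. 2025) control the squared gradient mapping or a regularized gap. For regularized gap $\delta$, solving $O(1/\delta)$ subproblems at the Garber–Hazan rate takes $O(\delta^{-3/2})$ LMO calls. This criterion is weaker than ours, since it only guarantees an FW gap of order $D\sqrt{L\delta}$.

**Techniques** — Our algorithm uses the standard logarithmic barrier of a ball (Nesterov and Nemirovskii 1994). Pokutta (2026) also obtains an inscribed ball from LMO answers. Our lower bounds build on the randomly rotated chain of Carmon et al. (2020). Splitting a chain between two oracles is a known device (Woodworth and Srebro 2016; Lu and De Sa 2021), as is a smooth count of active later coordinates (Arjevani et al. 2023). The new elements are the moving ball with its potential function, and a chain that stays hard even though FW-stationary points may violate its links by much more than their length.

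## 3 Background

### 3.1 Preliminaries

Unless marked otherwise, norms are Euclidean.

**Definition 1 (Strongly convex set).** A compact convex set $\Omega\subset\mathbb R^d$ is *$\alpha$-strongly convex* if, for all $u,v\in\Omega$ and $s\in[0,1]$, it contains the ball with center $su+(1-s)v$ and radius $\frac\alpha2s(1-s)\|u-v\|^2$.

Examples include $\ell_p$, Schatten-$p$ and group-norm balls with exponents in $(1,2]$ (Garber and Hazan 2015). For exponents below 2, their Euclidean modulus $\alpha$ depends on the dimension.

Suppose that $v$ maximizes $\langle\nu,\cdot\rangle$ over $\Omega$ for a unit vector $\nu$. Letting $s\to0$ in Definition 1 gives the standard inequality

$$\langle\nu,v-u\rangle\ge\tfrac\alpha2\|v-u\|^2\qquad(u\in\Omega).\tag{1}$$

Applied along a diameter, it shows that $\alpha D\le2$.

**Definition 2 (FW gap).** For $x\in\Omega$, let $k(x)=\max_{v\in\Omega}\langle\nabla f(x),x-v\rangle$. A point is *$\epsilon$-stationary* if it lies in $\Omega$ and $k(x)\le\epsilon$.

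**Definition 3 (Instances and oracles).** An instance with parameters $(L,\alpha,D,\Delta,g)$ consists of:

- an $\alpha$-strongly convex set $\Omega$ of diameter $D$;
- a function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $\|\nabla f\|\ge g$ on $\Omega$;
- a point $x_0\in\Omega$ with $f(x_0)-f^*\le\Delta$, where $f^*=\min_\Omega f$.

The case $g=0$ imposes no condition on the gradient. An algorithm knows $x_0$ and the parameters. A *gradient call* at any $q\in\mathbb R^d$ returns $f(q)$ and $\nabla f(q)$. An *LMO call* returns a minimizer of $\langle q,\cdot\rangle$ over $\Omega$, taken to be $x_0$ if $q=0$.

### 3.2 Guarantees of Standard FW

At $x$, standard FW obtains the LMO answer $v$ for $\nabla f(x)$. It moves to $x+\gamma(v-x)$ with $\gamma=\min\{1,k(x)/(L\|v-x\|^2)\}$. By smoothness, $f$ falls by at least

$$\min\Big\{\frac{k(x)}2,\ \frac{k(x)^2}{2L\|v-x\|^2}\Big\}.$$

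We have $\|v-x\|\le D$, and (1) gives $k(x)\ge\frac{\alpha g}2\|v-x\|^2$. Hence FW finds an $\epsilon$-stationary point within

$$1+\frac\Delta\epsilon\Big(2+4\min\Big\{\frac{LD^2}\epsilon,\frac L{\alpha g}\Big\}\Big)\tag{2}$$

iterations. These are the two earlier bounds in Table 1.

## 4 Faster Convergence Rate for Smooth Non-Convex Functions

### 4.1 Variance-Ball Frank-Wolfe (VBFW)

VBFW maintains a weighted mean $y$ of $x_0$ and the past LMO answers. It also maintains a number $r$, equal to $\alpha/2$ times their variance. The ball with center $y$ and radius $r$ always lies in $\Omega$, and the iterate $x$ stays in this ball.

> **Algorithm 1: Variance-Ball Frank-Wolfe**
>
> Set $\ell=\sqrt{\epsilon/L}$, $\gamma=\alpha\ell/32$, $\mu=\epsilon/8$, $x=y=x_0$ and $r=0$. Repeat:
>
> 1. If $r\ge\ell$, apply the following update until it moves $x$ by at most $\epsilon/(8LD)$:
> $$x\leftarrow\operatorname*{arg\,min}_{\|w-y\|<r}\ \langle\nabla f(x),w\rangle+\tfrac L2\|w-x\|^2-\mu\log\big(r^2-\|w-y\|^2\big).$$
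> 2. Let $v$ be the LMO answer for $\nabla f(x)$. If $\langle\nabla f(x),x-v\rangle\le\epsilon$, return $x$.
> 3. If $r<\ell$, set $x\leftarrow(1-\gamma)x+\gamma v$.
> 4. Set $r\leftarrow(1-\gamma)\big(r+\frac{\alpha\gamma}2\|v-y\|^2\big)$, and then $y\leftarrow(1-\gamma)y+\gamma v$.

Step 1 does not access $\Omega$. With $h=x-y-\nabla f(x)/L$, its solution lies at distance $s$ from $y$ in the direction $h$, where $s\in[0,r)$ solves the cubic $L(\|h\|-s)(r^2-s^2)=2\mu s$. The method stores a constant number of vectors.

**Theorem 1.** *Let $0<\epsilon\le LD^2$ and $\bar\Delta=\Delta+\frac\epsilon8\log\frac{4LD^2}\epsilon$. On every instance, Algorithm 1 returns an $\epsilon$-stationary point after*

$$T\le1+\frac{128\sqrt L\,\bar\Delta}{\alpha\,\epsilon^{3/2}}$$

*LMO calls and at most $2T+128L\bar\Delta D^2/\epsilon^2$ gradient calls. All gradient calls are made at points of $\Omega$.*

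All proofs are in Appendix A. To see where the rate comes from, consider an FW step of size $\gamma$ toward a point at distance $\rho$. It gains $\gamma\epsilon$ and incurs a second-order cost of about $L\gamma^2\rho^2$. This cost is what limits standard FW to $\gamma\approx\epsilon/(LD^2)$.

The same step adds about $\alpha\gamma\rho^2$ to the certified radius. While $r<\ell$, a barrier of weight $\mu$ rewards this growth enough to cancel the cost, even for $\gamma\approx\alpha\sqrt{\epsilon/L}$. Once $r\ge\ell$, the ball can move while $x$ stays fixed, so the loss incurs no second-order cost.

### 4.2 Convergence to the Global Minimum

Suppose that the FW gap controls suboptimality, as it does for star-convex and quasar-convex losses. Restarting VBFW then gives a global guarantee.

**Corollary 1.** *Assume that $f(x)-f^*\le k(x)/\zeta$ on $\Omega$ for some $\zeta\in(0,1]$. For $\epsilon\le LD^2$, a point $x\in\Omega$ with $f(x)-f^*\le\epsilon$ can be found with*

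$$O\Big(\Big(\frac1\zeta+\log\frac{LD^2}\epsilon\Big)\frac1\alpha\sqrt{\frac L{\zeta\epsilon}}\Big)$$

*LMO calls.*

This is a $T^{-2}$ rate up to logarithms, without convexity. We do not claim that it is optimal.

## 5 Matching Lower Bounds

### 5.1 Calls to the Constraint Set

Define

$$\kappa=\min\Big\{\frac{LD^2}\epsilon,\ \frac1\alpha\sqrt{\frac L\epsilon},\ \frac L{\alpha g}\Big\},$$

where the last term is infinite if $g=0$. A *set call* is either an LMO call or an exact Euclidean projection onto $\Omega$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Assume that $0<\alpha D\le1/3$, $4\epsilon\le\Delta\le LD^2$ and $\kappa\ge C$. For every sufficiently large $d$, there is a distribution over instances with parameters $(L,\alpha,D,\Delta,g)$ such that every randomized algorithm making at most*

$$c\,\kappa\Delta/\epsilon\ \text{ set calls}\qquad\text{and}\qquad e^{\sqrt d}\ \text{ gradient calls}$$

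*outputs an $\epsilon$-stationary point with probability at most $1/10$.*

Some restriction on $\alpha D$ is necessary: when $\alpha D=2$, the set is a ball, and two LMO calls identify it. The condition $\Delta\le LD^2$ loses nothing, because one full FW step achieves it (Appendix A.2).

We outline the construction for $g=0$ and $L,\alpha,D,\Delta$ of order one. The instance is a chain of $N\approx\epsilon^{-3/2}$ links $(a_i,b_i)$, each of length about $\epsilon^{3/4}$. The loss pushes $a_i$ upward once $b_{i-1}$ is large. The set has a sharp ridge along $a=b$, and only a set call reveals the direction of $b_i$.

The difficulty is that an $\epsilon$-stationary point may lie about $\sqrt\epsilon$ away from the ridge. An algorithm could therefore move $a_i$ past the end of its slope while leaving $b_i=0$. Lengthening every slope would create a gradient strong enough to pull the point off the ridge. We lengthen only the slopes of roughly the last $\epsilon^{-1/2}$ active links.

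### 5.2 Calls to the Gradient

The next statement adapts the bound of Carmon et al. (2020) to the FW gap.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Assume that $g=0$, $4\epsilon\le\Delta\le LD^2$ and $LD^2/\epsilon\ge C$. Let $\Omega$ be a known ball of diameter $D$ in sufficiently high dimension. There is a distribution over instances on $\Omega$ such that every randomized algorithm making at most $cL\Delta D^2/\epsilon^2$ gradient calls succeeds with probability at most $1/10$.*

This ball is $\alpha$-strongly convex for every $\alpha\le2/D$. Combining (2) with Theorems 1–3 gives our main conclusion.

**Corollary 2.** *Assume that $0<\alpha D\le1/3$, that $\epsilon\log(LD^2/\epsilon)\le\Delta\le LD^2$, and that $\kappa$ exceeds an absolute constant. Among algorithms with dimension-free oracle bounds, deterministic or randomized, the optimal number of LMO calls is*

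$$\Theta\left(\frac\Delta\epsilon\,\min\Big\{\frac{LD^2}\epsilon,\ \frac1\alpha\sqrt{\frac L\epsilon},\ \frac L{\alpha g}\Big\}\right).$$

*VBFW attains it when the middle term is smallest, and standard FW attains it otherwise. For $g=0$, the same choice also makes the optimal number $\Theta(L\Delta D^2/\epsilon^2)$ of gradient calls.*

## 6 Conclusion

Strong convexity of the constraint set improves the optimal non-convex rate from $T^{-1/2}$ to $T^{-2/3}$ in the number of linear minimizations. It does not improve the rate in the number of gradients. One simple method is optimal in both counts, and exact projections would not improve either.

Our lower bounds are high-dimensional and do not address guarantees that grow with $d$. We have not treated non-Euclidean norms or uniformly convex sets, and we have not tested VBFW numerically.

## References

Arjevani, Y.; Carmon, Y.; Duchi, J. C.; Foster, D. J.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.

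Carmon, Y.; Duchi, J. C.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming* 184.

Frank, M., and Wolfe, P. 1956. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3.

Garber, D., and Hazan, E. 2015. Faster rates for the Frank-Wolfe method over strongly-convex sets. In *ICML*.

Grimmer, B., and Liu, N. 2026. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.

Halbey, J.; Deza, D.; Zimmer, M.; Roux, C.; Stellato, B.; and Pokutta, S. 2026. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378.

Lacoste-Julien, S. 2016. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.

Lan, G., and Zhou, Y. 2016. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization* 26.

Levitin, E. S., and Polyak, B. T. 1966. Constrained minimization methods. *USSR Computational Mathematics and Mathematical Physics* 6.

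Lu, Y., and De Sa, C. 2021. Optimal complexity in decentralized training. In *ICML*.

Maskan, H.; Hou, Y.; Sra, S.; and Yurtsever, A. 2025. Revisiting Frank-Wolfe for structured nonconvex optimization. arXiv preprint.

Nesterov, Y., and Nemirovskii, A. 1994. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Pokutta, S. 2026. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902.

Qu, C.; Li, Y.; and Xu, H. 2018. Non-convex conditional gradient sliding. In *ICML*.

Rector-Brooks, J.; Wang, J.-K.; and Mozafari, B. 2019. Revisiting projection-free optimization for strongly convex constraint sets. In *AAAI*. arXiv:1811.05831.

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *NIPS*.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We first show that the ball is feasible, and then that a potential falls in every iteration. Since $\ell\le D\le2/\alpha$, we have $\gamma\le1/16$.

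**Lemma 1.** *Throughout Algorithm 1, the closed ball with center $y$ and radius $r$ lies in $\Omega$.*

*Proof.* We claim that some random point $X\in\Omega$ has $\mathbb EX=y$ and $\frac\alpha2\mathbb E\|X-y\|^2=r$. Initially, take $X=x_0$. Replacing $X$ by $v$ with probability $\gamma$ changes a variance $V$ into $(1-\gamma)V+\gamma(1-\gamma)\|v-y\|^2$. This matches Step 4, so the claim follows by induction.

For a unit vector $\nu$, let $v_\nu$ maximize $\langle\nu,\cdot\rangle$ over $\Omega$. Averaging (1) gives

$$\langle\nu,v_\nu-y\rangle\ge\tfrac\alpha2\mathbb E\|v_\nu-X\|^2\ge\tfrac\alpha2\mathbb E\|y-X\|^2=r.$$

Thus every supporting half-space of $\Omega$ contains the ball. ∎

We maintain the invariant that either $\|x-y\|<r$, or $r=0$ and $x=y$. By Lemma 1, it implies $x\in\Omega$. With the convention $0/0=0$, define

$$B=\Big(1-\frac{\|x-y\|^2}{r^2}\Big)(r+\ell)^2,\qquad\Phi=f(x)-\mu\log B.$$

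Write $z=x-y$ and $Q=r^2-\|z\|^2$.

**Lemma 2.** *Each update in Step 1 preserves the invariant and does not increase $\Phi$. Each update except the last decreases $\Phi$ by at least $\epsilon^2/(128LD^2)$. After the last update,*

$$\big\|\nabla f(x)+2\mu z/Q\big\|\le\epsilon/(4D).\tag{3}$$

*Proof.* Let $\psi(w)=-\mu\log(r^2-\|w-y\|^2)$. This function is convex and tends to infinity at the boundary of the ball, so the new point $x'$ lies in the open ball. For fixed $y$ and $r$, the potential equals $f+\psi$ up to a constant.

The point $x'$ minimizes an $L$-strongly convex upper bound on $f+\psi$ that is exact at $x$. Hence $\Phi$ falls by at least $\frac L2\|x'-x\|^2$.

The optimality condition is $\nabla f(x)+L(x'-x)+\nabla\psi(x')=0$. It gives $\|\nabla f(x')+\nabla\psi(x')\|\le2L\|x'-x\|$. Both claims now follow from the stopping rule. ∎

**Lemma 3.** *If Step 2 does not return, then Steps 3 and 4 together preserve the invariant and decrease $\Phi$ by at least $\gamma\epsilon/4$.*

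*Proof.* Let $\rho=\|v-y\|$, so that $\alpha\rho\le2$. A superscript $+$ denotes a value after Step 4.

*Case 1: $r<\ell$.* Here $z^+=(1-\gamma)z$ and $r^+\ge(1-\gamma)r$. So the invariant holds, and the first factor of $B$ does not decrease. Put

$$s=\frac{\alpha\gamma\rho^2}{4\ell}=\frac{\alpha^2\rho^2}{128}\le\frac1{32}.$$

Since $r+\ell\le2\ell$, we have $r^++\ell\ge(1-\gamma)(1+s)(r+\ell)$. Therefore

$$\log B^+-\log B\ge2\log(1-\gamma)+2\log(1+s)\ge-3\gamma+s.$$

Next, $\|v-x\|^2\le2\rho^2+2\ell^2$ and $L\gamma^2\rho^2=\mu s$. Smoothness and $k(x)>\epsilon$ give

$$f(x^+)-f(x)\le-\gamma\epsilon+\mu s+\gamma^2\epsilon.$$

The terms in $s$ cancel in the potential, leaving

$$\Phi^+-\Phi\le-\gamma\epsilon\big(1-\tfrac1{16}-\tfrac38\big)\le-\gamma\epsilon/4.$$

*Case 2: $r\ge\ell$.* Here $x^+=x$. By (3) and $k(x)>\epsilon$,

$$\frac{2\mu}Q\langle z,v-x\rangle\ge\frac{3\epsilon}4,\qquad\text{that is,}\qquad\langle z,v-x\rangle\ge3Q.$$

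Now put $s=\alpha\gamma\rho^2/(2r)\le1/16$. Then $r^+=(1-\gamma)(1+s)r$ and $\gamma^2\rho^2=sr\ell/16\le sr^2/16$. Expanding $z^+=z-\gamma(v-y)$ and $r^+$ gives

$$\|z^+\|^2=(1-2\gamma)\|z\|^2-2\gamma\langle z,v-x\rangle+\gamma^2\rho^2,$$

$$(r^+)^2\ge(1-2\gamma)r^2+2(1-\gamma)^2sr^2.$$

We subtract, using $2(15/16)^2-1/16\ge3/2$ and $r^2\ge Q$:

$$Q^+\ge\big(1+4\gamma+\tfrac32s\big)Q>0.$$

In particular, the invariant holds.

We have $B=Q(1+\ell/r)^2$. Since $r^+\le(1+s)r$ and $\ell\le r$, we also have $1+\ell/r^+\ge(1-s/2)(1+\ell/r)$. Hence

$$\frac{B^+}B\ge\big(1+4\gamma+\tfrac32s\big)(1-s)=1+4\gamma+s\big(\tfrac12-4\gamma-\tfrac32s\big)\ge1+4\gamma.$$

Thus $\Phi$ falls by at least $\mu\log(1+4\gamma)\ge3\mu\gamma\ge\gamma\epsilon/4$. ∎

*Proof of Theorem 1.* Initially $B=\ell^2$, and always $B\le(r+\ell)^2\le4D^2$. So the total decrease of $\Phi$ is at most $\bar\Delta$. Lemma 3 gives $T\le1+4\bar\Delta/(\gamma\epsilon)$, which is the stated bound.

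By Lemma 2, the non-final updates in Step 1 number at most $128L\bar\Delta D^2/\epsilon^2$ in total. Each iteration uses at most two further gradients. ∎

### A.2 Proof of Corollary 1

Let $v$ be the LMO answer for $\nabla f(x_0)$, and let $x^*$ minimize $f$ over $\Omega$. Applying smoothness twice,

$$f(v)\le f(x_0)+\langle\nabla f(x_0),x^*-x_0\rangle+\tfrac12LD^2\le f^*+LD^2.$$

Starting at $v$, run Algorithm 1 with tolerances $\epsilon_j=2^{-j}LD^2$ for $j=1,2,\dots$, each time from the previous output. Stop after the first run with $\epsilon_j\le\zeta\epsilon$.

Run $j$ starts with suboptimality at most $2\epsilon_j/\zeta$. By Theorem 1, it makes $O\big((1/\zeta+j)\alpha^{-1}\sqrt{L/\epsilon_j}\big)$ LMO calls. These bounds grow geometrically, so their sum has the order of the last one. ∎

### A.3 Proof of Theorem 2

We build the chain (Lemma 4) and tur it into an instance (Lemma 5). We then show that every $\epsilon$-stationary point reaches the last link (Lemma 6), and that each set call reveals at most one link (Lemma 7). Below, $O(\cdot)$ hides absolute constants only.

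**The chain** — Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$R(s)=\int_{-\infty}^s\sigma,\qquad\Lambda(s)=R(s+3)-R(s-4).$$

Then $(s-1)_+\le R(s)\le s_+$ and $0\le\Lambda\le7$. The derivative $\Lambda'$ is nonnegative, equals $1$ on $[-2,4]$, and vanishes on $[5,\infty)$.

Let $N\ge1$ be an integer and let $M\ge1$. For $a,b\in\mathbb R^N$, with $b_0=1$, define

$$F(a,b)=\sum_{i=1}^N\big[R(-a_i-1)-\sigma(2b_{i-1}-1)\Lambda(a_i)\big].$$

The term that lengthens the most recent slopes is built from

$$\delta_i=R\big(a_i-3-R(b_i-1)\big),\qquad S_i=\sum_{j>i}\sigma(a_j-2)^2,\qquad E_i=\frac{M^2}{M^2+S_i}.$$

Set

$$Z=\sum_{i=1}^N\delta_iE_i,\qquad H=-Z+M^2R\Big(\frac Z{M^2}-1\Big),\qquad G=F+H.$$

Finally, let $P_i=-(\partial_{a_i}+\partial_{b_i})G$.

**Lemma 4.** *There are absolute constants $C_1\ge1$ and $c_1\in(0,1/2]$ for which the following hold.*

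1. *We have $-7N\le F\le\|a\|_1$ and $-2M^2\le H\le0$. Also $\|\nabla F\|\le C_1\sqrt N$ and $\|\nabla H\|\le C_1M$, and both Hessians have operator norm at most $C_1$.*
2. *Every partial derivative of $F$ is nonpositive.*
3. *If $\min(a_i,b_i)\ge5$, then $P_i=0$. If $\max(a_i,b_i)\le0$, then $P_i\ge0$.*
4. *If $b_N<1$ and $\|a-b\|\le c_1M$, then some $i$ has $b_i<1$ and $P_i\ge1/4$.*
5. *Let $0\le j<N$. While the coordinates $b_{j+1},a_{j+2},b_{j+2},\dots,b_N$ all lie in $(-\frac12,\frac12)$, the function $G$ does not depend on them.*

*Proof.* The summands of $F$ involve disjoint sets of at most two variables and have bounded first and second derivatives. This gives the derivative bounds for $F$. Part 2 and the bounds on function values follow from the definitions.

To bound the derivatives of $H$, fix a point and let $I=\{i:a_i\ge3\}$. For $i\notin I$, the function $\delta_i$ vanishes nearby. If $i\in I$ and $m$ elements of $I$ exceed $i$, then $S_i\ge m$. Consequently

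$$\sum_{i\in I}E_i^2\le\sum_{m\ge0}\big(1+m/M^2\big)^{-2}\le2M^2.\tag{4}$$

Let dots denote derivatives along a unit direction in $\mathbb R^{2N}$. Then $\|\dot\delta\|=O(1)$ and $\|\ddot\delta\|_1=O(1)$. Also $|\ddot S_i|=O(1)$, and Cauchy–Schwarz gives $|\dot S_i|=O(\sqrt{S_i})$. Differentiating $E_i$, we obtain

$$|\dot E_i|=O(E_i/M),\qquad|\ddot E_i|=O(E_i/M^2),\qquad|\partial_{a_j}E_i|=O(E_i/M^2).\tag{5}$$

Since $\delta_i\ge0$ and $E_i\le1$, the product rule with (4) and (5) yields

$$|\dot Z|=O(M+Z/M),\qquad|\ddot Z|=O(1+Z/M^2).$$

Where $Z\le2M^2$, it follows that

$$|\dot H|\le|\dot Z|=O(M),\qquad|\ddot H|\le|\ddot Z|+O(\dot Z^2/M^2)=O(1).$$

Where $Z>2M^2$, the function $H$ is constant. This proves part 1.

For part 3, suppose that $a_i,b_i\ge5$. Then $F$ and every $S_j$ have zero derivative in $a_i$ and $b_i$, and $(\partial_{a_i}+\partial_{b_i})\delta_i=0$. So $P_i=0$. If instead $a_i,b_i\le0$, then $H$ has zero derivative in both variables, and part 2 gives $P_i\ge0$.

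For part 4, let $i\in\{1,\dots,N\}$ be the largest index with $b_{i-1}\ge1$. Then $b_j<1$ for every $j\ge i$. Each nonzero term of $S_i$ therefore has $a_j-b_j>1$. Hence $S_i\le\|a-b\|^2\le M^2$, and $E_i\ge1/2$.

The bounds on $R$ give $\delta_j\le|a_j-b_j|$ for every $j$. By (4), $Z\le\sqrt2c_1M^2<M^2$, so $H=-Z$ nearby. We have $\partial_{b_i}Z=0$, and (5) gives

$$\partial_{a_i}Z\ge\sigma(a_i-3)E_i-O(Z/M^2)\ge\tfrac12\sigma(a_i-3)-\tfrac14$$

if $c_1$ is small enough. Since $b_{i-1}\ge1$ and $\partial_{b_i}F\le0$,

$$P_i\ge\sigma(-a_i-1)+\Lambda'(a_i)+\tfrac12\sigma(a_i-3)-\tfrac14\ge\tfrac14.$$

The first three terms cover the ranges $a_i\le-2$, $-2\le a_i\le4$ and $a_i\ge4$, respectively.

For part 5, the expressions $\sigma(2b_i-1)$ and $R(b_i-1)$ vanish for $i\ge j+1$. The expressions $R(-a_i-1)$, $\sigma(a_i-2)$ and $\delta_i$ vanish for $i\ge j+2$. This removes every occurrence of the listed coordinates. ∎

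**The instance** — Let $e_0,w_0,e_1,e_1',\dots,e_N,e_N'$ be orthonormal vectors in $\mathbb R^d$, and let $\tau>0$. For $1\le i\le N$, put

$$a_i(x)=\frac{\langle e_i,x\rangle}\tau,\quad b_i(x)=\frac{\langle e_i',x\rangle}\tau,\quad u_i=\frac{e_i+e_i'}{\sqrt2},\quad w_i=\frac{e_i-e_i'}{\sqrt2}.$$

For parameters $\beta,\eta,A>0$, define

$$f(x)=-\beta\langle e_0,x\rangle-g\langle w_0,x\rangle+\tau^2\sigma(2-\|x\|)\,G\big(a(x),b(x)\big),$$

$$\phi(x)=\Big(\sum_{i=0}^N\big(|\langle w_i,x\rangle|-\eta\big)_+^2\Big)^{1/2},\qquad\Omega=\Big\{x:\tfrac12\|x\|^2+A\phi(x)\le\tfrac12\Big\}.$$

The starting point is $x_0=e_0$. The function $\phi$ is the distance to a convex set, so it is convex and 1-Lipschitz. On $\Omega$, the cutoff $\sigma(2-\|x\|)$ equals 1 and has zero gradient.

Suppose that $\tau\sqrt N\le1$ and $\tau M\le1$. By Lemma 4(1), the value, gradient and Hessian of $\tau^2G(a(x),b(x))$ are $O(1)$ on $\|x\|\le2$. So $f$ is $L_0$-smooth on $\mathbb R^d$ for an absolute constant $L_0\ge1$.

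Rescaling space and function values preserves $\alpha D$, $LD^2/\epsilon$, $\Delta/\epsilon$ and $\kappa$. We may therefore assume that $D=2$ and $L=L_0$. Choose

$$A=\frac1\alpha-2,\qquad K=\max\Big\{100,\ \frac6{c_1},\ 4(1+2C_1)\Big\},\qquad\beta=K\max\Big\{\epsilon,\ \frac{\sqrt\epsilon}A,\ \frac gA\Big\},$$

$$\tau=60\sqrt{\beta\epsilon},\qquad M=\frac{\sqrt\epsilon}\tau,\qquad N=\Big\lfloor\frac\Delta{4096L_0\tau^2}\Big\rfloor,\qquad\eta=\frac\epsilon{A\beta\sqrt{N+1}}.$$

The hypothesis $\alpha D\le1/3$ gives $A\ge4$, so $1/\alpha\le2A$. The definition of $\kappa$ then gives $\beta\le4KL_0/\kappa$. For large enough $C$ and small enough $c$, we obtain

$$\beta\le\frac1{3600},\qquad M\ge1,\qquad\tau M=\sqrt\epsilon\le1,\qquad N-1\ge c\,\kappa\Delta/\epsilon.$$

Finally, $\Delta\le4L_0$ gives $\tau\sqrt N\le1/32$.

**Lemma 5.** *The triple $(\Omega,f,x_0)$ is an instance with parameters $(L,\alpha,D,\Delta,g)$.*

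*Proof.* Smoothness was checked above. The set lies in the unit ball and contains $\pm e_0$, so its diameter is 2. On $\Omega$ we have $\langle w_0,\nabla f\rangle=-g$.

The function $\omega=\frac12\|\cdot\|^2+A\phi$ is 1-strongly convex. On the ball of radius 2, its Lipschitz constant is at most $A+2=1/\alpha$. Take $u,v\in\Omega$ and $s\in[0,1]$, and set

$$m=su+(1-s)v,\qquad\varrho=\tfrac\alpha2s(1-s)\|u-v\|^2\le1.$$

Then $\omega(m)\le\frac12-\varrho/\alpha$. Hence $\omega\le\frac12$ on the ball of radius $\varrho$ about $m$, and $\Omega$ is $\alpha$-strongly convex.

For $x\in\Omega$, we have

$$\langle e_0,x\rangle\le\tfrac12\big(1+\|x\|^2\big)\le1-A\phi(x),\qquad\langle w_0,x\rangle\le\phi(x)+\eta.$$

Since $g\le A\beta$ and $A\beta\eta\le\epsilon$, Lemma 4(1) gives $f(x)\ge-\beta-7N\tau^2-3\epsilon$. It also gives $f(e_0)\le-\beta$. Thus $f(x_0)-f^*\le7N\tau^2+3\epsilon\le\Delta$. ∎

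**Lemma 6.** *If $x\in\Omega$ and $b_N(x)<1$, then $k(x)>\epsilon$.*

*Proof.* Assume that $k(x)\le\epsilon$. Let

$$V=\operatorname{span}(w_0,\dots,w_N),\qquad U=V^\perp,\qquad W=\operatorname{span}(u_1,\dots,u_N)\subset U.$$

These letters as subscripts denote orthogonal projections. Write

$$p=-\nabla f(x)=\beta e_0+gw_0+p^F+p^H,$$

where $p^F$ and $p^H$ come from $F$ and $H$. Then

$$p_U=\beta e_0+p_W,\qquad\langle u_i,p\rangle=\tau P_i/\sqrt2,\qquad\|p^H\|\le C_1\sqrt\epsilon.$$

Put $\lambda=\|p_U\|\ge\beta$ and $\nu=p_U/\lambda$.

*Step 1: the gradient across the ridge is small.* By Lemma 4(2), $p^F$ has nonnegative coordinates along every $e_i$ and $e_i'$. Hence $\|p^F_V\|\le\|p^F_W\|\le\lambda+\|p^H\|$. The choice of $\beta$ and $K$ gives

$$\|p_V\|\le\lambda+g+2C_1\sqrt\epsilon\le\lambda+\frac{A\beta}4\le\frac{A\lambda}2.$$

*Step 2: $x$ is close to $\nu$.* The unit vector $\nu\in U$ belongs to $\Omega$. Feasibility of $x$ gives

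$$\tfrac12\big(1-\|x_U\|^2\big)\ge A\phi(x)\ge A\|x_V\|-A\eta\sqrt{N+1}=A\|x_V\|-\epsilon/\beta.$$

Together with Step 1, this yields

$$\begin{aligned}\epsilon\ge\langle p,\nu-x\rangle&=\tfrac\lambda2\|\nu-x_U\|^2+\tfrac\lambda2\big(1-\|x_U\|^2\big)-\langle p_V,x_V\rangle\\&\ge\tfrac\lambda2\big(\|\nu-x_U\|^2+A\|x_V\|\big)-\lambda\epsilon/\beta.\end{aligned}$$

Since $\lambda\ge\beta$ and $A\ge4$,

$$\|\nu-x_U\|\le2\sqrt{\frac\epsilon\beta},\qquad\|x_V\|\le\frac{4\epsilon}{A\beta}\le\frac\epsilon\beta\le\frac1{100}.\tag{6}$$

*Step 3: $\lambda\le2\beta$.* Let $\nu_i=\langle u_i,\nu\rangle$. We claim that

$$\nu_i\langle u_i,x\rangle\le|\nu_i|\big(8\tau+|\langle w_i,x\rangle|\big).$$

If $\min(a_i,b_i)\ge5$ or $\max(a_i,b_i)\le0$, the left side is nonpositive by Lemma 4(3). Otherwise $|a_i+b_i|\le10+|a_i-b_i|$, which implies the claim.

Summing over $i$ and applying Cauchy–Schwarz gives $\langle\nu_W,x_W\rangle\le\|\nu_W\|(8\tau\sqrt N+\|x_V\|)$. Since $\|\nu_W\|^2=\langle\nu_W,x_W\rangle+\langle\nu_W,\nu-x_U\rangle$, it follows that

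$$\|\nu_W\|\le8\tau\sqrt N+\|x_V\|+\|\nu-x_U\|\le\tfrac14+\tfrac1{100}+\tfrac15<\tfrac12.$$

Therefore $\beta/\lambda=(1-\|\nu_W\|^2)^{1/2}\ge1/2$.

*Step 4: one link violates (6).* By (6) and $A\beta\ge K\sqrt\epsilon$,

$$\|a-b\|\le\frac{\sqrt2\|x_V\|}\tau\le\frac{6M}K\le c_1M.$$

Lemma 4(4) supplies an index $i$ with $b_i<1$ and $P_i\ge1/4$. For this index, Step 3 gives

$$\langle u_i,\nu\rangle\ge\frac\tau{8\sqrt2\,\beta}\ge5\sqrt{\epsilon/\beta}.$$

On the other hand, $\beta\le1/3600$ and (6) give

$$\langle u_i,x\rangle=\sqrt2\,\tau b_i+\langle w_i,x\rangle\le2\tau+\epsilon/\beta\le2\sqrt{\epsilon/\beta}.$$

So $\|\nu-x_U\|\ge3\sqrt{\epsilon/\beta}$, contradicting (6). ∎

**Hiding the chain** — Fix $e_0$ and $w_0$. Draw $(e_1,e_1',\dots,e_N,e_N')$ as a uniformly random orthonormal frame in their orthogonal complement. For $0\le j<N$, call the first $2j+1$ frame vectors *revealed at stage $j$*, and the others *hidden*. The first hidden vector is $e_{j+1}'$.

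Let $f_j$ be obtained from $f$ by setting the hidden coordinates to zero inside $G$. For $j\le N$, let $\Omega_j\supseteq\Omega$ be obtained by keeping only the terms $i\le j$ in $\phi$. For $j<N$, both are determined by the vectors revealed at stage $j$. Put

$$\eta'=\min\Big\{\frac\tau5,\ \frac\eta{2(A+1)}\Big\}.$$

Call $q$ *$j$-blind* if $|\langle q,h\rangle|\le\eta'\|q\|$ for every $h$ hidden at stage $j$.

**Lemma 7.** *If $q$ is $j$-blind, then $f=f_j$ near $q$. Moreover, each set call at $q$ has the same answer for $\Omega$ as for $\Omega_{j+1}$.*

*Proof.* If $\|q\|>2$, the cutoff vanishes near $q$. Otherwise the hidden coordinates have absolute value at most $2/5$, and Lemma 4(5) applies. This proves the first statement.

The second statement is trivial for $q=0$. For $q\ne0$, let $v$ be the answer for $\Omega_{j+1}$. Slater's condition holds at the origin. So there are $m\ge0$ and $\xi\in\operatorname{span}(w_0,\dots,w_{j+1})$ with $\|\xi\|\le A$ such that

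$$-q=m(v+\xi)\quad\text{for the LMO},\qquad q=v+m(v+\xi)\quad\text{for the projection}.$$

Let $m'=m$ in the first case and $m'=1+m$ in the second. Since $\|v\|\le1$, we have $\|q\|\le m'(A+1)$. For $i\ge j+2$, it follows that

$$|\langle w_i,v\rangle|=\frac{|\langle w_i,q\rangle|}{m'}\le\sqrt2\,\eta'(A+1)\le\eta.$$

Thus the omitted terms of $\phi$ vanish at $v$, and $v\in\Omega$. As $\Omega\subseteq\Omega_{j+1}$, the point $v$ is also optimal over $\Omega$. Projections are unique, and the LMO answer is unique by (1). ∎

*Proof of Theorem 2.* Consider an algorithm with at most $N-1$ set calls and at most $e^{\sqrt d}$ gradient calls, and fix its random seed. We define a simulated run. It is in stage $j$ when exactly $j$ set calls have been answered. In that stage, gradient calls are answered using $f_j$, and the next set call is answered using $\Omega_{j+1}$.

Every query or output produced in stage $j$ is then a function of the vectors revealed at stage $j$. Conditional on those vectors, each hidden vector $h$ is uniform on the unit sphere of a subspace of dimension at least $d-2N-2$. For each such query or output $q$, the standard spherical cap bound gives

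$$\Pr\big(|\langle q,h\rangle|>\eta'\|q\|\big)\le2\exp\big(-(d-2N-2)\eta'^2/2\big).$$

There are at most $N$ stages. Each has at most $e^{\sqrt d}+1$ submitted vectors and fewer than $2N$ hidden vectors. Neither $N$ nor $\eta'$ depends on $d$. For large $d$, a union bound therefore shows that, with probability at least $9/10$, every submitted vector is blind at its stage.

On this event, Lemma 7 and induction show that the real run equals the simulated run. The vector $e_N'$ is hidden at every stage. So the output $x$ is either infeasible or satisfies $|b_N(x)|\le1/5$. By Lemma 6, it is not $\epsilon$-stationary. Averaging over the seed completes the proof. ∎

### A.4 Proof of Theorem 3

Let $\Omega$ be the unit ball and $x_0=0$. For a uniformly random orthonormal frame $e_1,\dots,e_N$, set

$$a_i(x)=\langle e_i,x\rangle/\tau,\qquad f(x)=\tau^2\sigma(2-\|x\|)\,F\big(a(x),a(x)\big).$$

As before, $f$ is $L_1$-smooth for an absolute constant $L_1\ge1$ whenever $\tau\sqrt N\le1$. Rescale so that $D=2$ and $L=L_1$, and take

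$$\tau=3\epsilon,\qquad N=\big\lfloor\Delta/(400L_1\tau^2)\big\rfloor.$$

Then $\tau\sqrt N\le1/10$ and $f(0)-f^*\le7N\tau^2\le\Delta$. For suitable constants, $N-1\ge cL\Delta D^2/\epsilon^2$.

Suppose that $x\in\Omega$ has $a_N(x)<1$, and let $p=-\nabla f(x)$. At the first index with $a_i<1$, we have $\langle e_i,p\rangle\ge\tau$. Every coordinate $\langle e_i,p\rangle$ is nonnegative and vanishes when $a_i\ge5$. Hence

$$k(x)=\|p\|-\langle p,x\rangle\ge\big(1-5\tau\sqrt N\big)\|p\|\ge\tau/2>\epsilon.$$

While $a_{j+1},\dots,a_N$ lie in $(-\frac12,\frac12)$, the function $F(a,a)$ depends only on $a_1,\dots,a_{j+1}$. Simulate gradient call $j+1$ by setting $a_{j+2},\dots,a_N$ to zero inside $F$. For a fixed seed, the query or output that follows $j$ simulated calls then depends only on $e_1,\dots,e_j$.

Apply the spherical cap bound as above. For large $d$, with probability at least $9/10$, every such vector $q$ satisfies $|\langle q,e_i\rangle|\le\tau\|q\|/5$ for all $i>j$. On this event the simulation is exact. After at most $N-1$ calls, any feasible output then has $a_N<1$, and so it is not $\epsilon$-stationary. ∎
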